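\documentclass[a4paper,10pt]{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nx}{n_\mathrm{x}}
\newcommand{\nuu}{n_\mathrm{u}}
\newcommand{\np}{n_\mathrm{p}}
\newcommand{\nv}{n_\mathrm{v}}
\newcommand{\Nd}{N_\mathrm{d}}
\newcommand{\vp}{\mathtt{p}}
\newcommand{\Paff}{\mc{P}_\mathrm{aff}}
\newcommand{\Pall}{\mc{P}_\mathrm{all}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blk}{blkdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

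\title{Quadratic State-Feedback Synthesis for Polytopic LPV Systems with a Varying Input Matrix:\\ Exact LMIs for One Input, None in General for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the input matrix of a \emph{linear parameter-varying} (LPV) system depends on the scheduling signal, gain-scheduled synthesis can no longer be reduced to the vertices of the scheduling set. Model-based and data-driven methods then rely on relaxations. We determine when this can be avoided, for discrete-time systems with affine dependence and arbitrarily fast scheduling in a polytope. First, with $m$ inputs, only the faces of dimension at most $m$ matter. This holds even for the optimal worst-case quadratic cost over all causal controllers. Second, for one input and any number of scheduling variables, two \emph{linear matrix inequalities} (LMIs) per edge are necessary and sufficient for stabilization, guaranteed cost and $\ell_2$-gain synthesis with a constant quadratic Lyapunov function. They cover both affine and unrestricted gains and can be built from noise-free, persistently exciting data. Third, for every polytope of dimension at least two, there is a two-input system whose convex set of Lyapunov matrices has no finite LMI description, whatever auxiliary variables are used. Exact descriptions therefore exist for all systems if and only if there is only one input or only one scheduling variable. In these cases, for full-rank noisy data with an ellipsoidal bound, the edge test is necessary and sufficient for common quadratic stabilization after a data-dependent subdivision of the edges.
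\end{abstract}

\section{Introduction}\label{s:intro}
Much of the appeal of \emph{linear parameter-varying} (LPV) control comes from the vertex property. If a synthesis inequality is affine in the scheduling variable $p$, and $p$ ranges over a polytope, then a continuum of constraints is equivalent to finitely many \emph{linear matrix inequalities} (LMIs) \cite{BP,AGB}. This argument needs a constant input matrix, since a varying input matrix and a scheduled gain produce the product $B(p)K(p)$. The classical remedy is to filter the input \cite{AGB}, which changes the plant and, in discrete time, adds a delay.

The product can also be handled by sufficient conditions, based on full-block multipliers \cite{Sch} or slack variables \cite{PO}, or by hierarchies of relaxations that become exact as their degree grows \cite{SH,SA}. Lossless finite tests are classical for a single scheduling variable \cite{IMF}. For several scheduling variables, it has to our knowledge remained open whether an exact finite test exists.

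Direct data-driven control has inherited this difficulty. Verhoek, T\'oth and Abbas \cite{VTA} represent the closed loop by one recorded trajectory, allowing both $B$ and $K$ to be affine in $p$. Their representation is exact, but the step to a finite program uses a convexified multiplier and gives up necessity. Other data-driven designs avoid the product by keeping either $B$ \cite{MS} or $K$ \cite{WA} constant. The latter work names the product, especially under noisy data, as a direction for further research.

We show that the decisive quantity is the number of inputs. For affine systems on a polytope, without rate bounds, the contributions are:
\begin{enumerate}[label={C\arabic*:}, ref={C\arabic*}, align=left, leftmargin=*]
\item\label{C:face} With $m$ inputs, the faces of dimension at most $m$ determine both the stability of every affine gain and the best worst-case quadratic cost over all causal controllers.
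\item\label{C:lmi} For one input, explicit LMIs on the edges are necessary and sufficient for synthesis with a constant quadratic Lyapunov function, for affine and for unrestricted gains.
\item\label{C:no} With two inputs and two scheduling variables, the set of such Lyapunov matrices need not have any finite LMI description.
\item\label{C:noise} For one input and the noise bound of \cite{VTA}, the edge LMIs become necessary and sufficient for common quadratic stabilization after subdivision. The size of each LMI is independent of the record length.
\end{enumerate}
With persistently exciting noise-free data, the data-based and model-based problems are equivalent. Hence \ref{C:face}--\ref{C:no} apply to both.

The geometric step behind \ref{C:face} is a classical fact about extreme points of sections \cite{Dub}. A similar argument underlies the edge theorem for polytopes of polynomials \cite{BHH}, which concerns root locations of time-invariant families. For \ref{C:no}, we follow Scheiderer's method \cite{Sche} of turning an LMI description into sums of squares and then localizing; see also \cite{GPT,Faw}. Obstructions that survive fractional powers were used for copositive matrices in \cite{BKT}. The new ingredient here is a polynomial that two input channels can produce, and that obstructs at the boundary of the scheduling set. Obstructions to LMI formulations of other control problems, including robust feedback with a fixed gain, are studied in \cite{Obs}.

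Section~\ref{s:problem} states the problem. Sections~\ref{s:faces}--\ref{s:noise} establish \ref{C:face}--\ref{C:noise} in this order. Section~\ref{s:examples} gives examples and Section~\ref{s:conclusion} concludes. The appendix proves two known facts from real algebraic geometry in the form that we need.

\subsubsection*{Notation}
The symmetric $n\times n$ matrices form $\mathbb{S}^n$, and $\succ$, $\succeq$ denote definiteness and semidefiniteness. We write $\He(X)=X+X^\top$, use $\otimes$ for the Kronecker product, and use $*$ for blocks fixed by symmetry. Norms are Euclidean or spectral, and $\dagger$ is the pseudo-inverse. For $p\in\R^{\np}$, let $\bar p=[1\ \ p^\top]^\top$. For a polytope $\PP$, the union of its faces of dimension at most $j$ is $\PP_j$. Thus $\PP_0$ consists of the vertices and $\PP_1$ of the edges.

\section{Problem setting}\label{s:problem}
Consider the system
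\begin{equation}\label{eq:sys}
x_{k+1}=A(p_k)x_k+B(p_k)u_k,\qquad A(p)=A_0+\sum_{i=1}^{\np}p_iA_i,\quad B(p)=B_0+\sum_{i=1}^{\np}p_iB_i,
\end{equation}
with $x_k\in\R^{\nx}$, $u_k\in\R^{\nuu}$ and $\nuu,\np\ge1$. The measured scheduling signal varies arbitrarily in a polytope $\PP\subset\R^{\np}$ with nonempty interior and vertices $\vp^1,\dots,\vp^{\nv}$. The feedback $u_k=K(p_k)x_k$ gives the closed-loop matrix $A_K(p)=A(p)+B(p)K(p)$. We consider \emph{affine} gains, as in \cite{VTA}, and \emph{unrestricted} gains, which are arbitrary functions of $p$.

Suppose that $\Nd$ transitions have been recorded, along one or several trajectories. Let $\mc G$ have the columns $[(\bar p_k\otimes x_k)^\top\ (\bar p_k\otimes u_k)^\top]^\top$, and let $X_+$ have the columns $x_{k+1}$.
\begin{condition}[Persistency of excitation \cite{VTA}]\label{cond:pe}
The matrix $\mc G$ has full row rank.
\end{condition}
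Put $\Theta=[A_0\ \cdots\ A_{\np}\ B_0\ \cdots\ B_{\np}]$. Since $X_+=\Theta\mc G$, Condition~\ref{cond:pe} gives
\begin{equation}\label{eq:data}
[A(p)\ \ B(p)]=X_+\mc G^\dagger\Gamma(p),\qquad \Gamma(p)=\blk(\bar p\otimes I_{\nx},\ \bar p\otimes I_{\nuu}).
\end{equation}

For weights $Q\succeq0$ and $R\succ0$, define the performance output $e_k=Cx_k+Du_k$ with $C=[Q^{1/2}\ \ 0]^\top$ and $D=[0\ \ R^{1/2}]^\top$, and the cost $J=\sum_{k\ge0}\|e_k\|^2$. With the Lyapunov function $x^\top P^{-1}x$ and $Y(p)=K(p)P$, the standard synthesis inequalities have the form
\begin{equation}\label{eq:F}
F(p):=\begin{bmatrix}\Lambda&\tilde A(p)P+\tilde B(p)Y(p)\\ *&P\end{bmatrix}\succ0\qquad\text{for all }p\in\PP.
\end{equation}
We treat three cases:
\begin{itemize}[leftmargin=2.5em]
\item[(S)] \emph{Quadratic stability:} $\tilde A=A$, $\tilde B=B$ and $\Lambda=P$.
\item[(Q)] \emph{Guaranteed cost} $J\le x_0^\top P^{-1}x_0$: $\tilde A=\begin{bsmallmatrix}A\\C\end{bsmallmatrix}$, $\tilde B=\begin{bsmallmatrix}B\\D\end{bsmallmatrix}$ and $\Lambda=\blk(P,I)$.
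\item[(L)] \emph{$\ell_2$-gain below $\gamma$} from an additive state disturbance to $e$: $\tilde A,\tilde B$ as in (Q), and $\Lambda=\blk(P-I,\gamma^2I)$, where $\gamma^2$ is a decision variable.
\end{itemize}
Up to Schur complements and scaling, these are the inequalities that \cite{VTA} relaxes. For a given case, let $\Paff$ and $\Pall$ be the sets of all $P$ for which \eqref{eq:F} is solvable with an affine and an unrestricted gain, respectively. Both sets are convex and $\Paff\subseteq\Pall$.

\begin{definition}\label{def:lmi}
A set $\mc S$ has a \emph{finite LMI description} if
\[
\mc S=\{v\mid \exists y:\ L_1(v,y)\succ0,\ L_2(v,y)\succeq0\}
\]
for some affine symmetric matrix functions $L_1,L_2$ and a finite-dimensional variable $y$.
\end{definition}
The sizes and coefficients of $L_1,L_2$ may depend on the system or the data in any way. The definition thus covers slack variables, multipliers, finite grids, and P\'olya or sum-of-squares relaxations of any fixed degree. A linear image of a set with such a description has one as well.

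\subsubsection*{Problem statement}
For which systems \eqref{eq:sys} can \eqref{eq:F} be replaced by finitely many LMIs without losing any Lyapunov matrix, and how can these LMIs be built from data?

\section{Reduction to faces of the scheduling set}\label{s:faces}
\subsection{The variation rank}
For an affine matrix function $U(p)=U_0+\sum_ip_iU_i$, define the \emph{variation rank}
\[
r(U)=\max_{\xi}\ \rank\begin{bmatrix}U_1^\top\xi&\cdots&U_{\np}^\top\xi\end{bmatrix}.
\]
Clearly $r(B)\le\min(\nuu,\np)$, and $r(B)=0$ means that $B$ is constant. We have $r(B)\le1$ for every single-input system. The same holds if only one column of $B$ varies, or if $B$ depends on only one linear combination of the scheduling variables. None of these cases restricts $A$.

\begin{lemma}[Slicing]\label{lem:slice}
Let $U$ be affine, and fix $p\in\PP$ and a vector $\xi$.
\begin{enumerate}[label=(\alph*)]
\item For every affine $c:\R^{\np}\to\R$, there is a $q\in\PP_{r(U)}$ with $U(q)^\top\xi=U(p)^\top\xi$ and $c(q)\le c(p)$.
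\item If $F=M+\He(UW)$ with $M=M^\top$ and $W$ affine, then there is a $q\in\PP_{r(U)}$ with $\xi^\top F(q)\xi\le\xi^\top F(p)\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The slice $\{q\in\PP\mid U(q)^\top\xi=U(p)^\top\xi\}$ is a polytope containing $p$. Let $q$ be an extreme point of the slice that minimizes $c$, and consider the face of $\PP$ that has $q$ in its relative interior. The linear map $v\mapsto\sum_iv_iU_i^\top\xi$ has rank at most $r(U)$. If the face had larger dimension, some direction $v\ne0$ along it would lie in the kernel of this map. Then $q\pm\delta v$ would lie in the slice for small $\delta$, contradicting extremality. This proves (a).

For (b), apply (a) to $c(q)=\xi^\top M(q)\xi+2\xi^\top U(p)W(q)\xi$, which equals $\xi^\top F(q)\xi$ on the slice.
\end{proof}

\subsection{Stability and optimal cost}
The reduction to faces does not depend on quadratic Lyapunov functions. For a nonempty $\mathbb T\subseteq\PP$, let $J^\star_{\mathbb T}(x_0)\in[0,\infty]$ be the infimum of $\sup J$ over all controllers. Here the supremum runs over scheduling sequences in $\mathbb T$, and a controller is any deterministic rule that computes $u_k$ from $x_0,\dots,x_k$ and $p_0,\dots,p_k$.

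\begin{theorem}[Face theorem]\label{th:face}
Let $r=r(B)$.
\begin{enumerate}[label=(\roman*)]
\item For every affine gain $K$ and every $T\ge1$, the maximum of $\|A_K(p_T)\cdots A_K(p_1)\|$ over $p_k\in\PP$ equals its maximum over $p_k\in\PP_r$.
\item $J^\star_{\PP}=J^\star_{\PP_r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Write the norm as $a^\top A_K(p_T)\cdots A_K(p_1)b$ with unit vectors $a,b$. As a function of a single $p_k$, this is $\xi^\top A_K(p_k)\zeta$ for some $\xi,\zeta$. Apply Lemma~\ref{lem:slice}(a) with $U=B$ and $c(q)=-\xi^\top(A(q)+B(p_k)K(q))\zeta$. This moves $p_k$ into $\PP_r$ without decreasing the value. Repeat for each $k$.

(ii) Let $g(x,u)=x^\top Qx+u^\top Ru$. For a given $\mathbb T$, set $V_0=0$ and
\begin{equation}\label{eq:dp}
V_{T+1}(x)=\sup_{p\in\mathbb T}\ \min_u\ \big[g(x,u)+V_T(A(p)x+B(p)u)\big].
\end{equation}
By induction, the $V_T$ are nonnegative, finite and convex, hence continuous, and they are nondecreasing in $T$. The minimum is attained because $R\succ0$. Let $V_\infty=\sup_TV_T$.

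We first check that $V_\infty=J^\star_{\mathbb T}$. Against any controller, choosing nearly maximizing scheduling values in \eqref{eq:dp} gives $\sup J\ge V_T(x_0)$. Conversely, let $V_\infty(x)<\infty$ and $p\in\mathbb T$. The sets
\[
\{u\mid g(x,u)+V_T(A(p)x+B(p)u)\le V_\infty(x)\},\qquad T\ge0,
\]
are nonempty, compact and nested. A common point satisfies the same inequality with $V_\infty$ in place of $V_T$. Using it as the input and summing over time gives $J\le V_\infty(x_0)$.

It remains to show that, for a given $V_T$, the right-hand side of \eqref{eq:dp} is the same for $\PP$ and $\PP_r$. Fix $x$ and $p\in\PP$. The function
\[
\nu(v)=\min_u\big[g(x,u)+V_T(A(p)x+B(p)u+v)\big]
\]
is finite and convex, so it has a subgradient $\xi$ at $0$. Lemma~\ref{lem:slice}(a) provides $q\in\PP_r$ with $B(q)^\top\xi=B(p)^\top\xi$ and $\xi^\top A(q)x\ge\xi^\top A(p)x$. For any $u$, put $v=(A(q)-A(p))x+(B(q)-B(p))u$. Then
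\[
g(x,u)+V_T(A(q)x+B(q)u)\ \ge\ \nu(v)\ \ge\ \nu(0)+\xi^\top v\ \ge\ \nu(0).
\]
So the inner minimum in \eqref{eq:dp} is at least as large at $q$ as at $p$.
\end{proof}
For $r=0$, this is the familiar vertex property. For a single input, it is an edge theorem. Section~\ref{ss:sharp} shows that the dimension $r$ cannot be lowered.

\section{Exact data-driven synthesis on the edges}\label{s:lmi}
\subsection{Two classical tools}
We use Finsler's lemma: if $M\succ0$ on $\ker U^\top$, then $M+\mu UU^\top\succ0$ for all large $\mu$. If $M$ and $U$ depend continuously on $p$ in a compact set, one $\mu$ serves for all $p$, because the sets on which the inequality holds are open and increase with $\mu$. This allows an unrestricted gain to be eliminated.

\begin{lemma}[Elimination of the gain]\label{lem:elim}
Fix $P$, $\Lambda$ and a nonempty compact $\mathbb T\subseteq\PP$. An unrestricted gain with $F\succ0$ on $\mathbb T$ exists if and only if $\Lambda\succ0$ and, for some $\mu>0$,
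\begin{equation}\label{eq:Fmu}
F^\mu(p):=\begin{bmatrix}\Lambda+\mu\tilde B(p)\tilde B(p)^\top&\tilde A(p)P\\ *&P\end{bmatrix}\succ0\qquad\text{for all }p\in\mathbb T.
\end{equation}
In that case, one such gain is
\begin{equation}\label{eq:K}
K(p)=-\big(\mu^{-1}I+\tilde B(p)^\top\Lambda^{-1}\tilde B(p)\big)^{-1}\tilde B(p)^\top\Lambda^{-1}\tilde A(p).
\end{equation}
\end{lemma}
\begin{proof}
If $F\succ0$, then $\Lambda\succ0$. On the kernel of $[\tilde B^\top\ \ 0]$, the terms containing $Y$ drop out of the quadratic form of $F$. Finsler's lemma then gives \eqref{eq:Fmu}.

Conversely, put $\Sigma=\Lambda+\mu\tilde B\tilde B^\top$. Inequality \eqref{eq:Fmu} means that $P\succ0$ and $\tilde A^\top\Sigma^{-1}\tilde A\prec P^{-1}$. The gain \eqref{eq:K} equals $-\mu\tilde B^\top\Sigma^{-1}\tilde A$, so $\tilde A+\tilde BK=\Lambda\Sigma^{-1}\tilde A$. Since $\Lambda\preceq\Sigma$,
\[
(\tilde A+\tilde BK)^\top\Lambda^{-1}(\tilde A+\tilde BK)=\tilde A^\top\Sigma^{-1}\Lambda\Sigma^{-1}\tilde A\preceq\tilde A^\top\Sigma^{-1}\tilde A\prec P^{-1}.
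\]
This is $F\succ0$.
\end{proof}

\begin{lemma}[Positivity on a segment]\label{lem:seg}
Let $G_0,G_1,G_2\in\mathbb S^n$. Then $(1-\lambda)^2G_0+\lambda(1-\lambda)G_1+\lambda^2G_2\succ0$ for all $\lambda\in[0,1]$ if and only if there is an $S\in\R^{n\times n}$ with
\[
\begin{bmatrix}G_0&S\\ *&G_2\end{bmatrix}\succ0,\qquad G_1\succeq\He(S).
\]
\end{lemma}
\begin{proof}
For sufficiency, multiply the first inequality by $[(1-\lambda)I\ \ \lambda I]$ and its transpose.

For necessity, compactness gives a $\delta>0$ such that $(G_0-\delta I)+y^2G_1+y^4(G_2-\delta I)\succeq0$ for all real $y$. A real symmetric matrix polynomial in one variable that is positive semidefinite on $\R$ equals $H(y)^\top H(y)$ for a real, possibly rectangular, matrix polynomial $H$ \cite{CLR}. Comparing degrees gives $H=H_0+yH_1+y^2H_2$. Hence $G_0=\delta I+H_0^\top H_0$, $G_2=\delta I+H_2^\top H_2$ and $G_1=H_1^\top H_1+\He(H_0^\top H_2)$. Take $S=H_0^\top H_2$.
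\end{proof}

\subsection{Necessary and sufficient LMIs}
Let a superscript $i$ denote evaluation at $\vp^i$. By \eqref{eq:data}, the matrices $\tilde A^i$ and $\tilde B^i$ are given by the data. Define
\begin{subequations}\label{eq:Fij}
\begin{align}
F_{ij}&=\begin{bmatrix}\Lambda&\tilde A^iP+\tilde B^iY^j\\ *&P\end{bmatrix}&&\text{for affine gains},\label{eq:Fij:a}\\
F_{ij}&=\begin{bmatrix}\Lambda+\frac\mu2\He\big(\tilde B^i(\tilde B^j)^\top\big)&\tilde A^iP\\ *&P\end{bmatrix}&&\text{for unrestricted gains}.\label{eq:Fij:b}
\end{align}
\end{subequations}
These matrices are affine in $P$, $\gamma^2$, $\mu$ and the coefficients of the affine function $Y$.

\begin{theorem}[Exact synthesis]\label{th:lmi}
Let Condition~\ref{cond:pe} hold and let $r(B)\le1$, as is the case when $\nuu=1$. In each of the cases (S), (Q) and (L), consider the LMIs
\begin{equation}\label{eq:edge}
\begin{bmatrix}F_{ii}&S_{ij}\\ *&F_{jj}\end{bmatrix}\succ0,\qquad F_{ij}+F_{ji}\succeq\He(S_{ij})\qquad\text{for every edge }[\vp^i,\vp^j]\text{ of }\PP.
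\end{equation}
\begin{enumerate}[label=(\roman*)]
\item A matrix $P$ and an affine $Y$ satisfy \eqref{eq:F} if and only if \eqref{eq:edge} with \eqref{eq:Fij:a} holds for some matrices $S_{ij}$. The gain is $K(p)=Y(p)P^{-1}$.
\item A matrix $P$ satisfies \eqref{eq:F} with some unrestricted gain if and only if $\Lambda\succ0$ and \eqref{eq:edge} with \eqref{eq:Fij:b} holds for some $\mu>0$ and $S_{ij}$. The gain can be taken as \eqref{eq:K}.
\end{enumerate}
In case (L), both statements hold for each value of $\gamma$.
\end{theorem}
\begin{proof}
Let $U=[\tilde B^\top\ \ 0]^\top$. Since $D$ is constant, $r(U)=r(B)\le1$. For affine $Y$, the matrix $F$ has the form $M+\He(UW)$ with $M$ affine and $W=[0\ \ Y]$. The matrix $F^\mu$ has this form with $W=\frac\mu2U^\top$. By Lemma~\ref{lem:slice}(b), each of them is positive definite on $\PP$ if and only if it is so on the edges.

At the point $(1-\lambda)\vp^i+\lambda\vp^j$, each equals
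\[
(1-\lambda)^2F_{ii}+\lambda(1-\lambda)(F_{ij}+F_{ji})+\lambda^2F_{jj}
\]
with the corresponding choice in \eqref{eq:Fij}. Lemma~\ref{lem:seg} now gives (i). Together with Lemma~\ref{lem:elim}, it gives (ii).
\end{proof}
Condition~\ref{cond:pe} is used only to obtain the vertex matrices. In case (S), each edge contributes one LMI of order $4\nx$ and one of order $2\nx$. A box has only $\np/2$ times as many edges as vertices. For one input, \eqref{eq:K} is a ratio of quadratic polynomials, and no other dependence on $p$ admits more Lyapunov matrices or a smaller certified $\gamma$. The systems in all three simulation studies of \cite{VTA} have one input.

\begin{remark}[Other synthesis problems]
The proof uses only the form $M+\He(UW)$ with $r(U)\le1$. It therefore also covers the $\mc H_2$ inequalities of \cite{VTA} for affine gains, and continuous-time state feedback. The two projected inequalities of output-feedback synthesis \cite{BP,AGB} require an affine matrix to be definite on the kernel of another affine matrix. By Finsler's lemma, they too have exact edge LMIs for affine plants with one control input and one measured output.
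\end{remark}

\section{Impossibility of exact LMIs for two inputs}\label{s:no}
For two inputs, Lemma~\ref{lem:slice} reduces the problem to polygons. One might expect that a larger LMI then finishes the job. The next result shows that none does.

\begin{theorem}[No finite LMI description]\label{th:no}
For every polytope $\PP$ of dimension $\np\ge2$, there is a system \eqref{eq:sys} with $\nx=12$ and $\nuu=2$ for which neither $\Paff$ nor $\Pall$ has a finite LMI description. This holds in each of the cases (S), (Q) and (L).
\end{theorem}
We prove this in three steps.

\subsection{The system}
Choose an affine function $t=t(p)$ that is nonnegative on $\PP$ and whose zeros in $\PP$ form a facet. Choose an affine $s=s(p)$ that is not constant on this facet. The image of $\PP$ under $(s,t)$ lies in $\{t\ge0\}$ and contains a rectangle $\mathbb I\times[0,t_0]$, with $\mathbb I$ an open interval and $t_0>0$. Define
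\begin{equation}\label{eq:plant}
A(p)=\begin{bmatrix}0&I_4&tI_4\\0&0&0\\0&0&0\end{bmatrix},\qquad
B(p)=\begin{bmatrix}U(p)\\0\\0\end{bmatrix},\qquad
U(p)^\top=\begin{bmatrix}-s&1&0&0\\-t&0&-s&1\end{bmatrix},
\end{equation}
and the convex cone
\[
\mc K=\big\{(M_0,M_1)\in\mathbb S^4\times\mathbb S^4\ \big|\ M_0+t(p)M_1\succ0\text{ on }\ker U(p)^\top\text{ for all }p\in\PP\big\}.
\]
Partition $P$ into $4\times4$ blocks $P_{ij}$, and let $\Phi(P)=(P_{11}-P_{22},\ -P_{23}-P_{32})$.

\begin{lemma}\label{lem:image}
For the system \eqref{eq:plant} in case (S), $\Phi(\Paff)=\Phi(\Pall)=\mc K$.
\end{lemma}
\begin{proof}
Here \eqref{eq:F} means that $P\succ0$ and $P-A_KPA_K^\top\succ0$. Let $P\in\Pall$ and $(M_0,M_1)=\Phi(P)$. Testing with $(\xi,0,0)$ for a nonzero $\xi\in\ker U(p)^\top$ gives
\[
\xi^\top(M_0+tM_1-t^2P_{33})\xi>0.
\]
Since $P_{33}\succ0$, we get $\Phi(P)\in\mc K$.

Conversely, let $(M_0,M_1)\in\mc K$. By Finsler's lemma and compactness, there are $\mu,\delta>0$ with
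\[
N(p):=M_0+tM_1+2\mu UU^\top-\delta t^2I\succ0\qquad\text{on }\PP.
\]
For $\kappa>0$, take
\[
P=\begin{bmatrix}\kappa I+M_0&0&0\\0&\kappa I&-M_1/2\\0&-M_1/2&\delta I\end{bmatrix},\qquad K(p)=\begin{bmatrix}0&-\frac\mu\kappa U(p)^\top&0\end{bmatrix}.
\]
The gain is affine, $\Phi(P)=(M_0,M_1)$, and $P\succ0$ for large $\kappa$. With $T=I-\frac\mu\kappa UU^\top$, the only nonzero block of $A_KPA_K^\top$ is the upper left one,
\[
\kappa T^2-\tfrac t2\He(TM_1)+\delta t^2I=P_{11}-N(p)+O(1/\kappa),
\]
where the error is uniform on $\PP$. Hence $P\in\Paff$ for large $\kappa$.
\end{proof}

\subsection{A polynomial obstruction}
The vectors of $\ker U(p)^\top$ with first entry $1$ are
\begin{equation}\label{eq:xi}
\xi(s,y,t)=(1,\ s,\ y,\ t+sy),\qquad y\in\R.
\end{equation}
The span of these four functions is unchanged by translations of $(s,y)$, and by the scalings $(s,y,t)\mapsto(as,ay,a^2t)$. We can therefore place arbitrarily small copies of the following polynomial at any point of the boundary $t=0$:
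\begin{equation}\label{eq:f}
f(s,y,t)=s^2+y^2+(t+sy-1)^2+t\big((t+sy)^2-\tfrac14\big).
\end{equation}

\begin{lemma}\label{lem:f}
The polynomial $f$ is nonnegative for $t\ge0$. For no integer $d\ge1$ is $f(s,y,\theta^d)$ a sum of squares in $\R[s,y,\theta,\theta^{-1}]$.
\end{lemma}
\begin{proof}
Write $f=s^2+y^2+\psi(sy,t)$, where $\psi(w,t)=(t+w-1)^2+t((t+w)^2-\frac14)$. Let $w=sy$ and $t\ge0$. If $t+w\ge\frac12$, every term of \eqref{eq:f} is nonnegative. Otherwise $t<\frac12+|w|$, and $f\ge2|w|+\frac14-\frac t4>0$.

Suppose that $f(s,y,\theta^d)=\|g\|^2$ for a vector $g$ with entries in $\R[s,y,\theta,\theta^{-1}]$. Since $f$ has degree two in each of $s$ and $y$,
\[
g=g_0(\theta)+s\,g_1(\theta)+y\,g_2(\theta)+sy\,g_3(\theta).
\]
The coefficients of $s^2$ and $y^2$ give $\|g_1\|=\|g_2\|=1$. A Laurent polynomial that is bounded on $(0,\infty)$ is constant, so $\beta=2g_1^\top g_2$ is constant. The coefficients of $1$, $sy$ and $s^2y^2$ now give
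\[
\psi(w,t)-\beta w=\|g_0+wg_3\|^2\ge0\qquad\text{for all }w\in\R,\ t=\theta^d>0.
\]
Taking $w=1$ and $t\to0$ gives $\beta\le0$. Taking $w=-t$ gives $1+(\beta-\frac14)t\ge0$ for all $t>0$, so $\beta\ge\frac14$. This is a contradiction.
\end{proof}

\subsection{Proof of the impossibility result}
\begin{proof}[Proof of Theorem~\ref{th:no}]
Consider \eqref{eq:plant} in case (S). If $\Paff$ or $\Pall$ has a finite LMI description, then so does $\mc K$, by Lemma~\ref{lem:image}. We derive a contradiction.

\emph{A fixed space of squares.} For $(s,y,t)\in\mathbb O:=\mathbb I\times\R\times(0,t_0)$ and $\xi$ as in \eqref{eq:xi}, the linear functional $(M_0,M_1)\mapsto\xi^\top(M_0+tM_1)\xi$ is nonnegative on $\mc K$. By Lemma~\ref{lem:fact}, there is one semialgebraic vector function $h$ on $\mathbb O$ such that every $(M_0,M_1)\in\mc K$ admits a constant matrix $G$ with
\begin{equation}\label{eq:sos}
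\xi^\top(M_0+tM_1)\xi=\|G\,h(s,y,t)\|^2\qquad\text{on }\mathbb O.
\end{equation}
By Lemma~\ref{lem:puis}, there are $(s_0,y_0)\in\mathbb I\times\R$ and $d\ge1$ such that each entry of $h(s_0+a,y_0+b,\theta^d)$ is a convergent power series in $(a,b,\theta)$, divided by a power of $\theta$. This holds for small $|a|,|b|$ and small $\theta>0$.

\emph{Leading parts.} Give $a$ and $b$ the weight $d$, and give $\theta$ the weight $2$. The entries of $h$ span a finite-dimensional space of series, which is filtered by the lowest weight that occurs. Choose a basis $\phi_1,\dots,\phi_n$ adapted to this filtration. Let $\phi_j^0$ be the part of $\phi_j$ of lowest weight, and let $w_j$ be that weight. Then the $\phi_j^0$ are linearly independent elements of $\R[a,b,\theta,\theta^{-1}]$. For each fixed $(a,b,\theta)\in\R^2\times(0,\infty)$,
\begin{equation}\label{eq:lim}
\phi^\eta_j(a,b,\theta):=\eta^{-w_j}\phi_j(\eta^da,\eta^db,\eta^2\theta)\longrightarrow\phi_j^0(a,b,\theta)\qquad\text{as }\eta\downarrow0.
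\end{equation}

\emph{Small copies of $f$.} The functions $1$, $s-s_0$, $y-y_0$ and $t+(s-s_0)(y-y_0)$ are linear in $\xi$. For each $\eta>0$, there are therefore $M_0^\eta,M_1^\eta\in\mathbb S^4$ with
\[
f\Big(\frac{s-s_0}{\eta^d},\frac{y-y_0}{\eta^d},\frac{t}{\eta^{2d}}\Big)=\xi^\top(M_0^\eta+tM_1^\eta)\xi.
\]
By Lemma~\ref{lem:f}, this is nonnegative whenever $t\ge0$. Multiples of the vectors \eqref{eq:xi} are dense in $\ker U(p)^\top$, so $(M_0^\eta+\eta I,M_1^\eta)\in\mc K$. Apply \eqref{eq:sos} to this pair at $(s,y,t)=(s_0+\eta^da,\ y_0+\eta^db,\ \eta^{2d}\theta^d)$. After absorbing the change of basis and the factors $\eta^{w_j}$, we obtain constant matrices $G_\eta$ with
\begin{equation}\label{eq:zoom}
f(a,b,\theta^d)+\eta\|\xi\|^2=\|G_\eta\,\phi^\eta(a,b,\theta)\|^2.
\end{equation}
At each fixed $(a,b,\theta)\in\R^2\times(0,\infty)$, this identity holds for all small $\eta$, and $\eta\|\xi\|^2\to0$. Replacing $G_\eta$ by $(G_\eta^\top G_\eta)^{1/2}$, we may take it to be $n\times n$.

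\emph{Passing to the limit.} By linear independence, there are $n$ points at which the values of $\phi^0$ form a basis of $\R^n$. Evaluating \eqref{eq:lim} and \eqref{eq:zoom} at these points shows that $G_\eta$ stays bounded as $\eta\downarrow0$. Let $G_0$ be a limit point. Then $f(a,b,\theta^d)=\|G_0\phi^0(a,b,\theta)\|^2$ on $\R^2\times(0,\infty)$, and hence identically. This contradicts Lemma~\ref{lem:f} and settles case (S).

\emph{Cases (Q) and (L).} Both imply (S) with the same $P$ and $K$. Conversely, let $(P,K)$ satisfy (S). By Lemma~\ref{lem:elim}, an unrestricted $K$ may be taken continuous. Then $(\tau P,K)$ satisfies (Q) for small $\tau>0$. It satisfies (L) if first $\tau$ and then $\gamma$ are chosen large. So each set for (S) consists of the positive multiples of the corresponding set for (Q), and likewise for (L). Taking positive multiples preserves finite LMI descriptions: replace $L_i(v,y)$ by $\tau L_i(v/\tau,y/\tau)$, which is linear in $(v,y,\tau)$, and add $\tau>0$. The claim follows from case (S).
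\end{proof}

\begin{corollary}[Classification]\label{cor:class}
Fix $\nuu\ge1$ and a polytope of dimension $\np\ge1$. The set $\Paff$ has a finite LMI description for every system \eqref{eq:sys} if and only if $\min(\nuu,\np)=1$. The same holds for $\Pall$.
\end{corollary}
\begin{proof}
If the minimum is $1$, then $r(B)\le1$ and \eqref{eq:edge}, formed with the true vertex matrices, is such a description. Otherwise use Theorem~\ref{th:no}, appending zero columns to $B$ if $\nuu>2$.
\end{proof}

\begin{remark}[Meaning of Theorem~\ref{th:no}]
The theorem concerns conditions that contain $P$ as a variable, as needed to optimize over it or to combine specifications. Any sufficient condition of this kind accepts a proper convex subset of the open convex set of valid $P$. By separation, there is a linear constraint on $P$ under which the condition is infeasible although a solution exists. The theorem does not exclude other algorithms for deciding feasibility.

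The simple dynamics of \eqref{eq:plant} are not essential. A preliminary constant feedback makes the system unstable without changing the sets in case (S). Replacing $B$ by $\blk(U,I_8)$ makes it controllable, keeps $r(B)=2$, and leaves the proof intact.
\end{remark}

\subsection{Approximation for a fixed number of inputs}
Although exactness is lost, the reduction to faces still controls the cost of approximation. For $P\succ0$ and affine $K$, the contraction bound
\begin{equation}\label{eq:rate}
\|P^{-1/2}A_K(p)P^{1/2}\|\le\rho
\end{equation}
is equivalent to $F(p)\succeq0$ in case (S), with $\Lambda$ replaced by $\rho^2P$. Let $r=r(B)$. Let $\mathbb G_\ell$ consist of the convex combinations of at most $r+1$ vertices whose weights are multiples of $1/\ell$. It has at most $\nv^{r+1}(\ell+1)^r$ points, which is polynomial in both $\nv$ and $\ell$ for fixed $r$.

\begin{proposition}\label{prop:grid}
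Let $\ell\ge2$ and let $K$ be affine. If \eqref{eq:rate} holds on $\mathbb G_\ell$, then it holds on $\PP$ with $\rho$ replaced by $\frac{\ell+1}{\ell-1}\rho$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:slice}(b), it suffices to consider $p\in\PP_r$. By Carath\'eodory's theorem, $p=\sum_i\lambda_i\vp^i$ with at most $r+1$ nonzero weights. We use the sampling argument known from optimization over a simplex \cite{Nes}. Let $\hat p\in\mathbb G_\ell$ be the mean of $\ell$ vertices drawn independently with probabilities $\lambda_i$. Since $A_K$ has degree at most two,
\[
\mathbb E\,A_K(\hat p)=\big(1-\tfrac1\ell\big)A_K(p)+\tfrac1\ell\textstyle\sum_i\lambda_iA_K(\vp^i).
\]
Solve for $A_K(p)$ and apply the triangle inequality.
\end{proof}

\section{Synthesis from noisy measurements}\label{s:noise}
\subsection{Setting}
As in \cite[Sec.~6]{VTA}, suppose that $z_k=x_k+\varepsilon_k$ is recorded in place of $x_k$. Form $\mc G_z$ and $Z_+$ accordingly, and assume that $\mc G_z$ has full row rank. The noise bound of \cite{VTA} states that the true coefficient matrix belongs to
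\[
\mc E=\big\{\Theta\mid(\Theta\mc G_z-Z_+)(\Theta\mc G_z-Z_+)^\top\preceq\epsilon Z_+Z_+^\top\big\}.
\]
If only this bound is used, no member of $\mc E$ can be excluded. Indeed, one can simulate it with the recorded input and scheduling, and attribute the difference to noise. Following \cite{vW}, we call the data \emph{informative for quadratic stabilization} if one pair $(P,K)$ satisfies \eqref{eq:F} in case (S) for all $\Theta\in\mc E$. Put
\[
\hat\Theta=Z_+\mc G_z^\dagger,\qquad\Psi=\mc G_z\mc G_z^\top,\qquad\Omega=\epsilon Z_+Z_+^\top-Z_+(I-\mc G_z^\dagger\mc G_z)Z_+^\top.
\]
Completing the square shows that $\Omega\succeq0$ and $\mc E=\{\hat\Theta+\Omega^{1/2}\Delta\Psi^{-1/2}\mid\|\Delta\|\le1\}$, as in \cite{BDT}. In this section, $F$, $F^\mu$ and $F_{ij}$ are formed with
\begin{equation}\label{eq:noise}
[\tilde A(p)\ \ \tilde B(p)]=\begin{bmatrix}\hat\Theta\\I\end{bmatrix}\Gamma(p),\qquad\Lambda=\Lambda(\alpha)=\blk(P-\alpha\Omega,\ \alpha\Psi),
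\end{equation}
where $\alpha$ is a scalar decision variable.

\subsection{A lossless edge test}
We use two published results. Petersen's lemma \cite{Pet,BDT} states that $G+\He(E\Delta H)\succ0$ for all $\|\Delta\|\le1$ if and only if $G\succ\alpha EE^\top+\alpha^{-1}H^\top H$ for some $\alpha>0$. Yuan's lemma \cite{Yuan} states that if the maximum of two quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite. Its strict version follows by subtracting a small multiple of $\|\xi\|^2$ from both forms.

\begin{theorem}[Noisy data]\label{th:noise}
Let $\min(\nuu,\np)=1$, let $\mc G_z$ have full row rank, and let $\mc E$ be nonempty. Divide each edge of $\PP$ into $\ell$ equal segments. On each segment, impose the LMIs of Theorem~\ref{th:lmi}(i), or of Theorem~\ref{th:lmi}(ii), formed with \eqref{eq:noise} at its endpoints. Each segment has its own $\alpha$ and $S_{ij}$, and the other variables are shared.

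The data are informative for quadratic stabilization by an affine gain, respectively an unrestricted gain, if and only if these LMIs are feasible for some $\ell\ge1$.
\end{theorem}
\begin{proof}
Fix $p$ and let $H=\Gamma(p)[P\ \ Y(p)^\top]^\top$, so that $A_K(p)P=\Theta H$. By Petersen's lemma and a Schur complement, the stability inequality holds at $p$ for all $\Theta\in\mc E$ if and only if
\[
\begin{bmatrix}P-\alpha\Omega&0&\hat\Theta H\\ *&\alpha\Psi&H\\ *&*&P\end{bmatrix}\succ0
\]
for some $\alpha$. This matrix is $F(p)$ for the choice \eqref{eq:noise}. Write $G(p,\alpha)$ for $F(p)$ in the affine case and for $F^\mu(p)$ in the unrestricted case.

Suppose that the data are informative. Every $p$ then has an $\alpha$ with $\Lambda(\alpha)\succ0$ and $G(p,\alpha)\succ0$. In the unrestricted case, this follows from Lemma~\ref{lem:elim} with $\mathbb T=\{p\}$, and $\mu$ may depend on $p$. The inequality persists on a neighborhood of $p$. Finitely many of these neighborhoods cover the edges, and we take the largest of their values of $\mu$. For large $\ell$, every segment lies in one neighborhood. Lemma~\ref{lem:seg} then gives the LMIs.

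Conversely, let the LMIs hold. Let $\alpha^-$ and $\alpha^+$ be the smallest and largest of the multipliers, so that $\Lambda(\alpha)\succ0$ on $[\alpha^-,\alpha^+]$. Note that $G(p,\alpha)=G(p,0)+\alpha N$ with $N$ constant, and that $r(\tilde B)\le\min(\nuu,\np)=1$. Fix $p\in\PP$. For each $\xi\ne0$, Lemma~\ref{lem:slice}(b) gives a point $q$ on an edge with $\xi^\top G(q,0)\xi\le\xi^\top G(p,0)\xi$. If $\alpha_q$ is the multiplier of a segment containing $q$, then
\[
\xi^\top G(p,\alpha_q)\xi\ge\xi^\top G(q,\alpha_q)\xi>0.
\]
So at least one of the two numbers $\xi^\top G(p,\alpha^\pm)\xi$ is positive. By Yuan's lemma, $G(p,\alpha_p)\succ0$ for some $\alpha_p\in[\alpha^-,\alpha^+]$. In the affine case, this proves informativity. In the unrestricted case, take $K(p)$ from \eqref{eq:K} with $\Lambda=\Lambda(\alpha_p)$.
\end{proof}
Every feasible $\ell$ gives a valid controller. The data enter only through $\hat\Theta$, $\Psi$ and $\Omega$, whose sizes do not depend on $\Nd$. The required $\ell$ depends on the data, and we prove no uniform bound on it.

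\section{Examples}\label{s:examples}
\subsection{The face dimension is sharp}\label{ss:sharp}
Consider $x_{k+1}=2x_k+p_k^\top u_k$ with a scalar state, $\nuu=r$ and $\PP=[-1,1]^r$. Here $r(B)=r$. On the boundary $\PP_{r-1}$, the gain $K(p)=-2p/\|p\|^2$ brings the state to zero in one step. On $\PP$, no controller stabilizes the system, because $p\equiv0$ is admissible.

\subsection{A stabilizing gain rejected by the multiplier test}
Let $\PP$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. Take $A=-\frac78$, $B(p)=p_1$ and $K(p)=4p_2$. Then $A_K(p)\in[-\frac78,\frac18]$ on $\PP$, so Theorem~\ref{th:lmi}(i) certifies this gain.

The convexified multiplier test of \cite[Thm.~2]{VTA} does not. If it were feasible, its multiplier would provide a concave quadratic matrix function that is positive semidefinite on $\PP$ and lies below $F$ on all of $\R^2$. Testing with the vector $(1,1)/\sqrt{2P}$ gives a concave quadratic $\chi$ with $\chi\ge0$ on $\PP$ and $\chi(p)\le\frac18+4p_1p_2$ on $\R^2$.

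Let $v=(\frac12,-\frac12)$. The quantity $c=\chi(p)-\frac12(\chi(p+v)+\chi(p-v))$ does not depend on $p$. At $p=0$, we find $c\ge\frac78$. At $p=(\frac12,\frac12)$, we then find $\chi(\frac12,\frac12)\ge\frac78$. Concavity gives $\chi(\frac14,\frac14)\ge\frac7{16}$, whereas the upper bound at this point is $\frac38$.

\subsection{A system that needs a non-affine gain}
Consider $x_{k+1}=ax_k+(2+p_k)u_k$ with $\PP=[-1,1]$. For affine $K$, the function $A_K$ has degree at most two, so
\[
a=A_K(-2)=3A_K(-1)-3A_K(0)+A_K(1).
\]
Hence no affine gain stabilizes the system when $|a|\ge7$. The LMIs of Theorem~\ref{th:lmi}(ii) are feasible for every $a$, since $K(p)=-a/(2+p)$ gives $A_K=0$.

\section{Conclusion}\label{s:conclusion}
For affine LPV systems with arbitrarily fast scheduling in a polytope, a varying input matrix replaces the vertices by faces of dimension at most the number of inputs. With one input, synthesis with a constant quadratic Lyapunov function is an exact semidefinite program on the edges, which can be formed from persistently exciting data. With at least two inputs and two scheduling variables, the set of Lyapunov matrices can fail to have any finite LMI description, so some conservatism in such conditions is unavoidable. Two questions remain open here: which particular input matrices with $r(B)\ge2$ still allow exact LMIs, and whether the subdivision needed for noisy data can be avoided.

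\appendix
\section{Two facts from real algebraic geometry}
A function is semialgebraic if its graph is a finite Boolean combination of polynomial inequalities. We use three standard properties \cite{BCR}. Functions defined from semialgebraic data by quantifiers are semialgebraic. A scalar semialgebraic function satisfies a nonzero polynomial equation. On an open set, it is continuous outside the zero set of some nonzero polynomial.

The first lemma is the factorization argument of \cite{GPT,Sche,Faw}.

\begin{applemma}[From LMIs to squares]\label{lem:fact}
Let $\mc S\ne\emptyset$ have a finite LMI description. Let $c$ be a semialgebraic vector function on $\mathbb O$ with $c(\omega)^\top v\ge0$ for all $\omega\in\mathbb O$ and $v\in\mc S$. Then there is a semialgebraic vector function $h$ on $\mathbb O$ such that each $v\in\mc S$ admits a matrix $G$ with $c(\omega)^\top v=\|Gh(\omega)\|^2$ for all $\omega\in\mathbb O$.
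\end{applemma}
\begin{proof}
The inequality $L_1\succ0$ holds if and only if $\begin{bsmallmatrix}L_1&I\\I&T\end{bsmallmatrix}\succeq0$ for some $T$. So $\mc S$ is the projection of a set $\mc T=\{(v,y)\mid L(v,y)\succeq0\}$. By appending a diagonal block, we may assume that $L$ contains the constant block $1$.

The kernel of $L$ at a relative interior point of $\mc T$ is contained in its kernel at every point of $\mc T$, and hence of the affine hull of $\mc T$. Restrict the variables to this hull, and compress $L$ to the orthogonal complement of that kernel. The LMI is now strictly feasible.

By semidefinite duality, each $\omega$ has a $Z\succeq0$ with $c(\omega)^\top v=\mathrm{trace}(ZL(v,y))$ on the hull. The constant block absorbs the nonnegative optimal value. The solution $Z(\omega)$ of least Frobenius norm is unique and semialgebraic in $\omega$. For $(v,y)\in\mc T$,
\[
c(\omega)^\top v=\|L(v,y)^{1/2}Z(\omega)^{1/2}\|_\mathrm{F}^2.
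\]
Let $h$ list the entries of $Z(\omega)^{1/2}$.
\end{proof}

The second lemma is Puiseux's theorem with parameters, at a generic boundary point.

\begin{applemma}[Expansion at the boundary]\label{lem:puis}
Let $h$ be a semialgebraic vector function on $\mathbb V\times(0,t_0)$, where $\mathbb V\subseteq\R^2$ is open and nonempty. Then there are $\sigma_0\in\mathbb V$ and integers $d\ge1$, $e\ge0$ such that $\theta^eh(\sigma_0+\sigma,\theta^d)$ is given by a convergent real power series in $(\sigma,\theta)$, for small $\|\sigma\|$ and small $\theta>0$.
\end{applemma}
\begin{proof}
Choose a nonzero squarefree polynomial $\Pi(\sigma,t,\zeta)$ that vanishes on the graphs of all entries of $h$. Multiply its leading coefficient in $\zeta$, its discriminant in $\zeta$, and a nonzero polynomial that vanishes at all discontinuities of $h$. Write the product as $t^k\Delta(\sigma,t)$ with $\Delta(\cdot,0)\not\equiv0$. Choose $\sigma_0\in\mathbb V$ with $\Delta(\sigma_0,0)\ne0$, and a small complex polydisc around $(\sigma_0,0)$ on whose closure $\Delta$ has no zeros.

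Over the part of the polydisc with $t\ne0$, the roots of $\Pi$ are distinct and form a finite covering. This part has fundamental group $\mathbb Z$. After the substitution $t=\theta^d$ for a suitable $d$, the roots are therefore single-valued holomorphic functions. They are $O(|t|^{-k})$, because the leading coefficient divides $t^k\Delta$. By Riemann's extension theorem, their products with $\theta^{dk}$ extend holomorphically to $\theta=0$.

On the connected set of real points with $\theta>0$, each entry of $h$ is continuous, so it coincides with one of these roots. The coefficients of its series are real because its values there are real. Take $e=dk$.
\end{proof}

\end{document}
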